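# How Many Auxiliary Variables Does It Take to Cancel the Unbalancedness of a Digraph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epigraph form of Xie, You, Tempo, Song and Wu makes a distributed convex problem insensitive to the weights of an unbalanced digraph, at the expense of one auxiliary variable for each of the $n$ nodes. This paper determines what can be achieved with $r\ll n$ variables. We allow every convex reformulation that uses the local costs through their values, including randomized ones and ones with private objectives. We first design a randomized epigraph form that needs neither node identifiers nor the network size. For arbitrary nonnegative convex costs in fixed dimension, it misses the optimal value by more than a given factor $\rho>1$ with probability $O(1/\log r)$, whatever $n$ is. We then prove that this slow decay cannot be improved until $r$ is proportional to $n$. The lower bound holds for every $\rho$ below the factor that distributed gradient descent guarantees with no auxiliary variables. Failure probability $\delta$ therefore takes $\min\{\Theta(n),e^{\Theta(1/\delta)}\}$ variables. For Lipschitz costs, the best additive error per node is $\Theta(r^{-1/2})$ in the same range.

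## I. INTRODUCTION

In many networked systems, $n$ nodes must minimize the sum of their private costs by broadcasting over directed links. A node can normalize the weights on the messages it receives, but it may not know who receives its own. The weighting matrix is then only row-stochastic, and distributed gradient descent (DGD) [2] minimizes a weighted sum with unknown weights.

Several remedies are known. The push-sum method [3] adds a single scalar but requires out-degrees. Without out-degrees, the authors of [4], [5] estimate the Perron vector of a fixed digraph with $n$ additional variables. For time-varying digraphs with constraints, Xie et al. [1] move each cost into a constraint $f_i(x)\le t_i$ and give all nodes the objective $\sum_i t_i$. This also adds $n$ variables to every message, which they identify as the main drawback of their method. The recent pull-with-memory protocol [6] again carries $n$ additional scalars.

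This raises a question that, to our knowledge, has not been studied. *If a reformulation may use only $r$ auxiliary variables, how much of the unbalancedness can it cancel?* We answer it up to constant factors for all $r$ below a constant multiple of $n$. We treat both relative error (once $r$ is polynomially large in the dimension) and additive error. The lower bounds rest on a new decorrelation lemma: the minimizer of a randomly weighted convex problem in $r$ variables is nearly unrelated to most of the weights.

The closest quantitative results concern linear sketches for $\ell_1$ problems in dimension $m$. Munteanu, Omlor and Woodruff [7] solve $\ell_1$ regression within a factor $1+\varepsilon$, with failure probability $\delta$, using $(m\log n/(\varepsilon\delta))^{O(1/(\varepsilon\delta))}$ rows. Li, Woodruff and Yasuda [8] construct subspace embeddings with $\exp\tilde O(m/(\varepsilon\delta))$ rows, and note that [9] gives a lower bound exponential in $\delta^{-1/2}$. These sketches add up the data of different nodes, so they do not yield private constraints. Our construction keeps the constraints private and accepts arbitrary nonnegative convex costs. In our setting, both the upper and the lower bound are exponential in $1/\delta$.

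Section II defines convex reformulations and their errors. Section III presents two reformulations with few variables. Section IV states and proves the main results, and Section V concludes.

**Notation:** $1_n$ is the all-ones vector, $e_l$ is the $l$th unit vector, and $\|\cdot\|$ is the Euclidean norm. We write $a_+=\max\{a,0\}$. The function $\iota\{\cdot\}$ equals $0$ if its condition holds and $+\infty$ otherwise. Logarithms are natural unless a base is shown.

## II. PROBLEM FORMULATION AND MOTIVATION

### A. Distributed Constrained Optimization

As in [1], node $i$ holds a convex cost $f_i$ and convex constraints $g_i(x)\preceq0$, and $X\subseteq\mathbb R^m$ is a common convex set. The problem is

$$
F^*=\min_{x\in\mathcal X}F(x),\qquad F=\sum_{i=1}^n f_i,\qquad \mathcal X=\{x\in X: g_i(x)\preceq 0\ \ \forall i\}. \tag{1}
$$

Over a fixed strongly connected digraph, DGD minimizes $\sum_i\pi_if_i$, where $\pi$ is the Perron vector of the weighting matrix. The scale of $\pi$ is irrelevant. We say that the digraph has *unbalancedness at most $\kappa$* if $\pi$ can be scaled to lie in $[1,\kappa]^n$.

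Every positive $\pi$ occurs on every strongly connected topology. Indeed, if $A_0$ has Perron vector $\pi^0$, then for small $\gamma>0$ the matrix $I-\gamma\,\mathrm{diag}(\pi_i^0/\pi_i)(I-A_0)$ is row-stochastic with Perron vector $\pi$.

### B. Convex Reformulations

**Definition 1.** A *reformulation of order $r$* consists of closed proper convex functions

$$
\Psi_i:\mathbb R^m\times\mathbb R\times\mathbb R^r\to(-\infty,+\infty],\qquad i=1,\dots,n,
$$

each nondecreasing in its middle argument. Node $i$ replaces its cost by $\Psi_i(x,f_i(x),t)$, so that the network solves

$$
\min_{x\in\mathcal X,\ t\in\mathbb R^r}\ \sum_{i=1}^n\pi_i\,\Psi_i(x,f_i(x),t). \tag{2}
$$

The *output* $\hat x$ is the $x$-component of least norm among the solutions of (2). The functions $\Psi_i$ may be random, with an arbitrary joint law that does not depend on $\pi$ or on the data of (1).

DGD is the reformulation $\Psi_i(x,z)=z$ of order $0$. For nonnegative costs it guarantees $F(\hat x)\le\kappa F^*$. The epigraph form of [1] is $\Psi_i(x,z,t)=1_n^Tt+\iota\{z\le t_i\}$. It has order $n$ and is exact. Definition 1 also covers penalties, regularizers, grouping or sampling of nodes, and their combinations.

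We measure the best reformulation of order $r$ by

$$
\delta^*(r)=\inf\,\sup\ \mathbb P\{F(\hat x)>\rho F^*\},\qquad
e^*(r)=\inf\,\sup\ \frac{\mathbb E[F(\hat x)]-F^*}{n}.
$$

The infima are over reformulations. The suprema are over $\pi\in[1,\kappa]^n$ and problems (1), under the assumptions of Section IV-A. For $e^*$ we also require that $\mathcal X$ lie in the unit ball and that each $f_i$ be $1$-Lipschitz. Both quantities vanish at $r=n$, and $\delta^*$ vanishes if $\rho\ge\kappa$. We therefore take $1<\rho<\kappa$.

## III. EPIGRAPH FORMS WITH FEW AUXILIARY VARIABLES

In both forms below, all nodes have the same objective. Their solutions thus do not depend on $\pi$.

### A. Two Randomized Forms

The *sampled form* draws nodes $i_1,\dots,i_r$ independently and uniformly, and solves

$$
\min_{x\in\mathcal X,\,t}\ \frac{1_r^Tt}{r}+\frac{\|x\|^2}{\sqrt r}\quad\text{s.t.}\quad f_{i_l}(x)\le t_l,\quad l=1,\dots,r. \tag{3}
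$$

It controls the additive error. It cannot control the relative error, since an unsampled node may carry the entire cost.

The *exponential form* lets every node constrain every variable. Node $i$ privately draws independent exponential variables $E_{i1},\dots,E_{ir}$ of mean one. The network solves

$$
\min_{x\in\mathcal X,\ t\succeq0}\ 1_r^Tt\quad\text{s.t.}\quad f_i(x)\le E_{il}\,t_l\quad\forall i,l. \tag{4}
$$

Eliminating $t$ shows that (4) minimizes the convex function

$$
V(x)=\sum_{l=1}^r\tau_l(x),\qquad \tau_l(x)=\max_i\frac{f_i(x)}{E_{il}}.
$$

Suppose the costs are nonnegative and fix $x$ with $F(x)>0$. Then the variables $\Gamma_l(x)=F(x)/\tau_l(x)$ are independent standard exponentials, because

$$
\mathbb P\{\Gamma_l(x)>s\}=\prod_i e^{-sf_i(x)/F(x)}=e^{-s}. \tag{5}
$$

*Remark 1.* Identity (5) underlies the sum estimators of [10]–[12]. They combine the $\tau_l$ by operations such as harmonic means or medians, which are accurate but destroy convexity in $x$. The sum $V$ is convex but heavy-tailed. Theorem 2 shows that the resulting unreliability is shared by every convex reformulation.

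### B. Distributed Implementation

Problem (4) has a common linear objective and private convex constraints. This is the class treated by the random-fixed projected algorithm of [1] over time-varying digraphs. The algorithm now runs with $t\in\mathbb R^r$, and only its fixed projection changes. Given its intermediate states $(z,p)$ for $(x,t)$, node $j$ picks $l\in\arg\min_l E_{jl}p_l$ and $v\in\partial f_j(z)$, and sets

$$
\lambda=\beta\,\frac{(f_j(z)-E_{jl}p_l)_+}{E_{jl}^2+\|v\|^2},\qquad x_j\leftarrow\Pi_X(z-\lambda v),\qquad t_j\leftarrow p+\lambda E_{jl}e_l,
$$

where $\beta\in(0,2)$. A message has $m+r$ entries, and no node uses an identifier or the value of $n$.

*Remark 2.* Our results concern the point that the solver is asked to find, and make no claim about its speed. If (4) has several solutions, adding $\gamma\|x\|^2$ to the common objective selects a point that tends to $\hat x$ as $\gamma\downarrow0$.

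## IV. ERROR ANALYSIS

### A. Assumptions and Main Results

**Assumption 1 (Nonnegative costs).** The set $\mathcal X$ is nonempty, compact and convex. Each $f_i$ is continuous, convex and nonnegative on $\mathcal X$.

**Assumption 2 (Well-posed reformulation).** For every positive $\pi$ and every problem satisfying Assumption 1, problem (2) has a finite value and a nonempty compact solution set.

DGD, the form of [1], and the forms (3) and (4) all satisfy Assumption 2.

**Theorem 1 (Exponential form).** *Let Assumption 1 hold. Let $r\ge2$ satisfy $K:=r/(8m\log r)>e^4$, and let $r^{-1/2}\le\delta<1$. For every $n$, with probability at least $1-3\delta$, the output of (4) satisfies*

$$
F(\hat x)\le\frac{\log r+3/\delta}{\log K-4}\,F^*.
$$

**Theorem 2 (Optimal errors).** *Let $1<\rho<\kappa$. There are constants $c,C>0$, depending only on $\rho$ and $\kappa$, such that the following hold whenever $1\le r\le cn$.*

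*(a) $\delta^*(r)\ge c/\log(2r)$. If $r\ge(2m)^C$, then also $\delta^*(r)\le C/\log r$.*

*(b) $c/\sqrt r\le e^*(r)\le2/\sqrt r$.*

*The lower bounds already hold for affine costs on a line segment. The upper bounds hold for every $n$ and every unbalancedness.*

For fixed $m,\rho,\kappa$ and small $\delta$, the least order with failure probability at most $\delta$ is therefore

$$
\min\{\Theta(n),\ e^{\Theta(1/\delta)}\}.
$$

For example, as $n\to\infty$, using $n^{0.01}$ variables is as reliable as using $cn$ variables, up to a constant factor. Using $n$ variables never fails.

### B. Proof of Theorem 1

As in the sketching literature [7], we bound $V$ from above only at an optimal point and from below at most other points. This alone does not control $F(\hat x)$, since the costs may be arbitrarily steep near $\hat x$. The first lemma closes that gap. It is a version, for exponential thresholds, of the violation bounds for random convex programs [13], [14].

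**Lemma 1 (Violation bound).** *Let $F^*>0$ and $Z=F(\hat x)\sum_l1/\tau_l(\hat x)$. For $0<\sigma<1$,*

$$
\mathbb E\,e^{\sigma Z}\le(1-\sigma)^{-(m+r)}.
$$

*Proof.* Order the points $\theta=(x,t)\in\mathcal X\times\mathbb R^r_+$ first by $1_r^Tt$ and then by $\|x\|$. Problem (4) has a unique best feasible point $\hat\theta=(\hat x,\tau(\hat x))$. The points strictly better than $\hat\theta$ form a convex set. By Helly's theorem in $\mathbb R^{m+r}$, some set $I$ of at most $m+r$ constraints $(i,l)$ already excludes all of them. Choose $I$ as a function of the array $E=(E_{il})$.

Write $E_{il}=\min\{E'_{il},E''_{il}\}$ with independent exponentials of rates $1-\sigma$ and $\sigma$. Let $\theta'$ be the best point of the relaxed problem defined by $E'$. Let $\mathcal A$ be the event that $\theta'$ also satisfies the constraints defined by $E''$. Equivalently, $\mathcal A=\{\theta'=\hat\theta\}$.

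Put $Z(\theta)=\sum_{i,l}f_i(x)/t_l$, so that $Z=Z(\hat\theta)$. Since $\mathbb P(\mathcal A\mid E')=e^{-\sigma Z(\theta')}$, we have

$$
\mathbb E[\mathbf 1_{\mathcal A}e^{\sigma Z}]=\mathbb E[\mathbf 1_{\mathcal A}e^{\sigma Z(\theta')}]=1.
$$

Given $E$, the events $\{E'_{il}=E_{il}\}$ are independent and have probability $1-\sigma$. If they occur for all $(i,l)\in I$, then $\theta'=\hat\theta$. Hence $\mathbb P(\mathcal A\mid E)\ge(1-\sigma)^{m+r}$, and the claim follows. ∎

**Lemma 2 (Sums at a fixed point).** *Let $\Gamma_1,\dots,\Gamma_r$ be independent standard exponentials, $0<\delta<1$, $K\ge1$ and $\sigma=K^{-1/2}$.*

*(a) With probability at least $1-2\delta$, $\sum_l1/\Gamma_l\le r(\log r+2/\delta)$.*

*(b) With probability at least $1-2e^{-r/K}$,*

$$
\sum_l\frac1{\Gamma_l}\ge r(\log K-2)\quad\text{and}\quad\sum_l\min\{\Gamma_l,r\}\ge r(1-e^{-r}-2\sigma). \tag{6}
$$

*Proof.* (a) With probability at least $1-\delta$, all $\Gamma_l\ge\delta/r$. The variable $\Gamma_l^{-1}\mathbf 1\{\Gamma_l\ge\delta/r\}$ has mean at most $\log(r/\delta)+1\le\log r+1/\delta$ and second moment at most $r/\delta$. Apply Chebyshev's inequality to the sum, with deviation $r/\delta$.

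(b) For independent nonnegative variables $Y_l$, the bound $e^{-y}\le1-y+y^2/2$ gives the standard inequality

$$
\mathbb P\Big\{\sum_l Y_l\le\sum_l\mathbb EY_l-a\Big\}\le\exp\Big(-\frac{a^2}{2\sum_l\mathbb EY_l^2}\Big).
$$

We have $1/(1+s)\le\mathbb P\{1/\Gamma_l>s\}\le1/s$. Thus $Y_l=\min\{1/\Gamma_l,K\}$ has mean at least $\log K$ and second moment at most $2K$, and we take $a=2r$. The variable $Y_l=\min\{\Gamma_l,r\}$ has mean $1-e^{-r}$ and second moment at most $2$, and we take $a=2\sigma r$. Each failure probability is at most $e^{-r/K}$. ∎

*Proof of Theorem 1.* Let $x^*$ solve (1). If $F^*=0$, then $V(\hat x)\le V(x^*)=0$ and so $F(\hat x)=0$. Otherwise, scale the costs so that $F^*=1$. Put $\sigma=K^{-1/2}$. The hypotheses give $\sigma<1/7$, $m\le\sigma^2r$, $e^{-r/K}=r^{-8m}$ and $r>300$.

Let $L=\{x\in\mathcal X:F(x)\le r\}$, and let vol be the uniform probability measure on $L$ within its affine hull. Call $x\in L$ *typical* if the variables $\Gamma_l(x)$ satisfy (6). With $\eta=r^{-6}$, consider four events.

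1. $V(x^*)\le r(\log r+2/\delta)$. By Lemma 2(a), this fails with probability at most $2\delta$.
2. $Z\le(1+3\sigma)r$. Note that $(1-\sigma)^{-(m+r)}\le e^{\sigma(m+r)/(1-\sigma)}\le e^{\sigma(1+2\sigma)r}$. By Lemma 1, the event fails with probability at most $e^{-\sigma^2r}=r^{-8m}$.
3. The atypical points have volume less than $\eta^m/2$. By Lemma 2(b), Fubini's theorem and Markov's inequality, this fails with probability at most $4r^{-2m}$.
4. $\mathrm{vol}\{V>r^4\}<1/2$. For $x\in L$, the inequality $V(x)>r^4$ forces $\min_l\Gamma_l(x)<r^{-2}$, which has probability at most $1/r$. So the event fails with probability at most $2/r$.

All four events hold with probability at least $1-3\delta$. Assume that they do. By the Cauchy–Schwarz inequality,

$$
F(\hat x)\le ZV(\hat x)/r^2\le2(\log r+2\sqrt r)\le r,
$$

so $\hat x\in L$. The points $y=(1-\eta)\hat x+\eta x'$ with $x'\in L$ and $V(x')\le r^4$ form a subset of $L$ of volume greater than $\eta^m/2$. Hence one such $y$ is typical.

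By convexity, the numbers $\tau_l(\hat x)+\eta\tau_l(x')-\tau_l(y)$ are nonnegative. Since $V(\hat x)\le V(y)$, their sum is at most $\eta r^4=r^{-2}$. It follows that

$$
V(y)\le V(\hat x)+r^{-2},\qquad \tau_l(\hat x)\le\tau_l(y)+r^{-2}\le\frac{(1+1/r)F(y)}{\min\{\Gamma_l(y),r\}},
$$

where the last step uses $F(y)\ge1$. Event 2 and the second inequality in (6) now yield

$$
(1+3\sigma)r\ge Z\ge\frac{F(\hat x)}{F(y)}\cdot\frac{r(1-e^{-r}-2\sigma)}{1+1/r}\ge\frac{F(\hat x)}{F(y)}(1-3\sigma)r.
$$

Thus $F(y)\ge(1-6\sigma)F(\hat x)$. Moreover, $6K^{-1/2}(\log K-2)\le12/e^2<2$. The first inequality in (6) therefore gives

$$
r(\log K-4)F(\hat x)\le r(\log K-2)F(y)\le V(y)\le V(x^*)+r^{-2}\le r(\log r+3/\delta).
$$

This proves Theorem 1. ∎

### C. Proof of Theorem 2

The lower bounds are proved in three parts. The first part constructs random weights and costs, and expresses failure through a vector of multipliers. The second shows that the auxiliary variables cannot adapt to most of the weights. The third deduces that a fixed share of the multiplier mass lies on overweighted nodes, which a random choice of costs then exposes.

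The law of the weights and costs will not depend on the reformulation. By Fubini's theorem, it suffices to treat a fixed deterministic reformulation, provided that the constants do not depend on it.

**Random weights and costs.** Fix $\rho'\in(\rho,\kappa)$. Let $p$ be the probability density on $[1,\kappa]$ proportional to $(y-1)^4(\kappa-y)^b$, and write $\langle h\rangle=\int hp\,dy$. Choose the integer $b\ge4$ so large that $\rho'\langle y\rangle<\kappa$. Next choose a continuous function $\chi:[1,\kappa]\to[0,1]$, not identically zero, supported where $y>\rho'\langle y\rangle$. Then

$$
\mu:=\langle y\chi\rangle-\rho'\langle y\rangle\langle\chi\rangle>0,
$$

and the function $u(y)=y\chi(y)-\rho'\langle\chi\rangle y-\mu$ satisfies $\langle u\rangle=0$.

Let $N=C_0r$, where the integer $C_0$ is fixed in Proposition 1, and suppose $n\ge N$. Form $N$ clusters of $\lfloor n/N\rfloor$ nodes each. Together they contain at least $n/2$ nodes. All nodes of cluster $j$ receive the same weight, which we denote by $\pi_j$, and $\pi_1,\dots,\pi_N$ are independent with density $p$. The remaining nodes have weight $1$ and cost $0$.

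Independently, draw a uniform sign $\omega$ and a vector $d\in[-1,\infty)^N$ whose law is specified later. Set

$$
\mathcal X=\{s\omega e_1:0\le s\le1\},\qquad f_i(s\omega e_1)=1+sd_j\quad\text{for $i$ in cluster $j$}. \tag{7}
$$

We will have $\sum_jd_j<0$, so $x=0$ is the worst feasible point.

**Multipliers.** For large integers $\nu$, the infimal convolution of $\Psi_i$ with $\nu\|\cdot\|$ is finite, convex, $\nu$-Lipschitz and nondecreasing in $z$. It increases to $\Psi_i$ as $\nu\to\infty$. Mollify it with uniform error at most $1/\nu$, add $(z+\|t\|^2)/\nu$, and call the result $\Psi_i^\nu$.

Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^r$. Let $\phi$ be the objective of (2). Let $\phi_\nu$ be the same objective built from the $\Psi_i^\nu$, minus $\xi^Tt/\nu$.

**Lemma 3 (Smoothing).** *If $\phi_\nu$ has a minimizer with $x=0$ for infinitely many $\nu$, then $\hat x=0$.*

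*Proof.* Suppose $\hat x\ne0$. The compact solution set $\Theta^*$ of (2) then has distance $2\gamma>0$ from $\{x=0\}$. Let $D$ be the compact set of points of $\mathcal X\times\mathbb R^r$ at distance $\gamma$ from $\Theta^*$, and fix $\theta^*\in\Theta^*$.

Up to terms that tend to zero uniformly on compact sets, the $\phi_\nu$ are continuous functions increasing to $\phi$. Since $\phi>\phi(\theta^*)$ on $D$, compactness gives $\min_D\phi_\nu>\phi_\nu(\theta^*)$ for all large $\nu$. Every segment from $\theta^*$ to a point with $x=0$ crosses $D$. By convexity, no such point minimizes $\phi_\nu$. ∎

Fix $\nu$. At $x=0$ we can write

$$
\phi_\nu(0,t)=h_0(t)+\sum_{j=1}^N\pi_jh_j(t)-\xi^Tt/\nu .
$$

The functions $h_j$ are deterministic, smooth and convex, and they are strongly convex for $j\ge1$. Let $\hat t$ be the minimizer. It depends only on $(\pi,\xi)$.

For each cluster $j$, sum the positive derivatives $\partial_z\Psi_i^\nu(0,1,t)$ over its nodes. Divide these $N$ sums by their average and call the results $\psi_j(t)$. Define

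$$
\bar w=\frac1N\sum_j\pi_j\psi_j(\hat t)\in[1,\kappa],\qquad v_j=\frac{\pi_j\psi_j(\hat t)}{\bar w}.
$$

The multipliers $v_j$ are positive and sum to $N$. They are the effective weights that the reformulation gives to the clusters at $x=0$.

The derivative of $\phi_\nu(s\omega e_1,\hat t)$ at $s=0$ has the form $\omega\alpha_1+\alpha_2v^Td$, where $\alpha_2>0$ and $\alpha_1,\alpha_2$ depend only on $(\pi,\xi)$. If this derivative is nonnegative, then $(0,\hat t)$ minimizes $\phi_\nu$. Given $(\pi,\xi,d)$, we have $\omega\alpha_1\ge0$ with probability at least $1/2$. Lemma 3 and the reverse Fatou lemma thus give

$$
\mathbb P\{\hat x=0\}\ge\tfrac12\limsup_{\nu\to\infty}\mathbb P\{v^Td\ge0\}. \tag{8}
$$

To make all $v_j$ equal, $\psi_j(\hat t)$ would have to be proportional to $1/\pi_j$. The next lemma rules this out, however rapidly the functions $\psi_j$ vary. Its proof combines the change of variables used in objective perturbation [15] with integration by parts in the manner of Stein.

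**Lemma 4 (Decorrelation).** *There is a constant $C_1$, depending only on $p$ and $u$, such that all measurable functions $a_j:\mathbb R^r\to[0,1]$ satisfy*

$$
\Big|\mathbb E\,\frac1N\sum_{j=1}^Na_j(\hat t)\,u(\pi_j)\Big|\le C_1\Big(\frac rN\Big)^{1/4}.
$$

*Proof.* Let $G(t)$ be the $r\times N$ matrix with columns $\nabla h_j(t)$, and put $H=\nabla^2h_0+\sum_j\pi_j\nabla^2h_j$. For fixed $\pi$, the map $t\mapsto\nabla h_0(t)+G(t)\pi$ is a diffeomorphism of $\mathbb R^r$ that sends $\hat t$ to $\xi/\nu$. If $\varphi$ denotes the density of $\xi/\nu$, then $(\pi,\hat t)$ has density

$$
q(\pi,t)=\varphi\big(\nabla h_0(t)+G(t)\pi\big)\,\det H(\pi,t)\,\prod_jp(\pi_j).
$$

We first bound the derivatives of the determinant. Let $B_j=H^{-1/2}(\nabla^2h_j)H^{-1/2}$. These matrices are positive semidefinite, and so is $I-\sum_jB_j$, because $\pi_j\ge1$. Put

$$
\ell=\nabla_\pi\log\det H,\qquad W=-\nabla_\pi^2\log\det H.
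$$

Then $\ell_j=\operatorname{tr}B_j$ and $W_{jk}=\operatorname{tr}(B_jB_k)$. Hence $\|\ell\|\le r$, the matrix $W$ is positive semidefinite, and $\operatorname{tr}W\le\sum_j\operatorname{tr}B_j\le r$.

Let $P=P(t)$ be the orthogonal projector onto $\ker G(t)$, and let $Q=I-P$, so that $\operatorname{tr}Q\le r$. Write $S_j=(p'/p)(\pi_j)$ and $S_j'=(p'/p)'(\pi_j)$. Both have finite second moments, since $p$ vanishes to order at least four at the endpoints.

The factor $\varphi$ in $q$ is constant when $\pi$ moves in the range of $P$. Integrating by parts in $\pi$ for fixed $t$ therefore gives

$$
\mathbb E\big[\operatorname{div}_\pi(P\zeta)+(P\zeta)^T(S+\ell)\big]=0 \tag{9}
$$

for each of the two vector fields $\zeta$ used below. In both cases $q\zeta$ vanishes on the boundary of $[1,\kappa]^N$, and all terms are integrable.

Taking $\zeta=S-\ell$ in (9) yields

$$
\mathbb E\Big[\sum_jP_{jj}S_j'+\operatorname{tr}(PW)+\|PS\|^2-\|P\ell\|^2\Big]=0.
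$$

Since $\int p''=0$, we also have $\mathbb E[\sum_jS_j'+\|S\|^2]=0$. Subtract the two identities, and use $\sum_jQ_{jj}^2\le r$ with the Cauchy–Schwarz inequality. This gives

$$
\mathbb E\|QS\|^2+\mathbb E\|P\ell\|^2=\mathbb E\operatorname{tr}(PW)-\mathbb E\sum_jQ_{jj}S_j'\le r+\sqrt{rN\,\mathbb E(S_1')^2}. \tag{10}
$$

Next let $U(y)=p(y)^{-1}\int_1^yup$, so that $U'+Up'/p=u$. Because $\langle u\rangle=0$, we have $|U(y)|=O((y-1)(\kappa-y))$. Hence $U$, $Up'/p$ and $U'$ are bounded. Taking $\zeta_j=a_j(t)U(\pi_j)$ in (9) and rearranging, we obtain

$$
\mathbb E\sum_ja_j(\hat t)u(\pi_j)=\mathbb E\Big[\sum_jQ_{jj}a_j(\hat t)U'(\pi_j)+\zeta^TQS-\zeta^TP\ell\Big].
$$

The first term is $O(r)$. Since $\|\zeta\|=O(\sqrt N)$ and $r\le N$, inequality (10) bounds the other two by $O(\sqrt N\,(rN)^{1/4})$. Dividing by $N$ completes the proof. ∎

**Proposition 1 (Overweighted clusters).** *Let $M=\frac1N\sum_jv_j\mathbf 1\{v_j\ge\rho'\}$. There are an integer $C_0$ and a constant $c_0\in(0,1]$, depending only on $\rho$ and $\kappa$, such that $\mathbb EM\ge c_0$ when $N=C_0r$.*

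*Proof.* Write $\psi_j=\psi_j(\hat t)$ and $\bar\chi=\frac1N\sum_j\chi(\pi_j)$. By the definitions of $u$, $v_j$ and $\bar w$,

$$
\kappa M\ge\frac{\bar w}N\sum_j\chi(\pi_j)(v_j-\rho')=\mu+\frac1N\sum_j\psi_ju(\pi_j)-\rho'\bar w\,(\bar\chi-\langle\chi\rangle). \tag{11}
$$

If $\psi_j>\rho'\kappa$, then $v_j\ge\psi_j/\kappa>\rho'$. These indices therefore contribute at least $-\kappa\|u\|_\infty M$ to the middle term on the right of (11). For the other indices, apply Lemma 4 with $a_j=\psi_j\mathbf 1\{\psi_j\le\rho'\kappa\}/(\rho'\kappa)$. Finally, $\mathbb E|\bar\chi-\langle\chi\rangle|\le N^{-1/2}$. Taking expectations in (11), we find

$$
\kappa(1+\|u\|_\infty)\,\mathbb EM\ge\mu-\rho'\kappa\big(C_1C_0^{-1/4}+C_0^{-1/2}\big).
$$

The right side is at least $\mu/2$ for large $C_0$. ∎

It remains to choose the slopes $d$.

*Proof of Theorem 2.* Throughout, $r\le n/C_0$.

**Lower bound in (a).** We use sparse test vectors of a random scale, an idea also used for $\ell_1$ embeddings [9]. Draw $k$ uniformly from the powers of two in $[1,N]$, and then draw a uniform $k$-subset $T$ of the clusters. Put

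$$
d_j=\frac{N}{\rho'k}\mathbf 1\{j\in T\}-1.
$$

Then $F(0)=\rho'F^*>\rho F^*$. Moreover, $v^Td\ge0$ whenever $T$ meets the set $A_k=\{j:v_j\ge\rho'k\}$. Since $k|A_k|\le N$, the probability of this event given $v$ and $k$ is at least

$$
1-(1-|A_k|/N)^k\ge\frac{k|A_k|}{2N}.
$$

If $v_j\ge\rho'$, then $j\in A_k$ for some power of two $k$ with $v_j/(2\rho')\le k\le N$. Hence $\sum_kk|A_k|\ge NM/(2\rho')$. By (8) and Proposition 1,

$$
\mathbb P\{F(\hat x)>\rho F^*\}\ge\frac{c_0}{8\rho'(1+\log_2(C_0r))}.
$$

**Lower bound in (b).** Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs with average $\bar\epsilon$, and put

$$
d_j=\frac{\epsilon_j-\bar\epsilon}4-\Delta,\qquad\Delta=\frac{(1-1/\rho')c_0}{16\sqrt N}.
$$

Then $|d_j|\le1$, $F(0)-F^*\ge n\Delta/2$, and

$$
v^Td=\tfrac14\sum_j(v_j-1)\epsilon_j-N\Delta.
$$

Since $M\le1$, Proposition 1 gives $M\ge c_0/2$ with probability at least $c_0/2$. On that event,

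$$
\|v-1_N\|\ge N^{-1/2}\sum_j|v_j-1|\ge(1-1/\rho')\sqrt N\,M\ge8N\Delta.
$$

The fourth moment of a weighted sum of independent signs is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, $\sum_j(v_j-1)\epsilon_j\ge\|v-1_N\|/2$ with conditional probability at least $3/32$. Thus (8) gives $\mathbb P\{\hat x=0\}\ge3c_0/128$. It follows that $e^*(r)\ge3c_0\Delta/256$, which is a constant multiple of $r^{-1/2}$.

**Upper bound in (a).** For large $C$, the condition $r\ge(2m)^C$ implies $\log K-4\ge\frac{2}{\rho+1}\log r$. It also places

$$
\delta=\frac{3(\rho+1)}{(\rho-1)\log r}
$$

in $[r^{-1/2},1)$. For this $\delta$ the factor in Theorem 1 is at most $\rho$, so $\delta^*(r)\le3\delta$.

**Upper bound in (b).** We apply the standard stability argument [16] to the sampled form (3). Its output minimizes $R(x)+\|x\|^2/\sqrt r$, where $R=\frac1r\sum_lf_{i_l}$. If one sample is replaced and the output moves to $\hat x'$, strong convexity gives

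$$
\frac2{\sqrt r}\|\hat x-\hat x'\|^2\le\frac2r\|\hat x-\hat x'\|.
$$

So the output moves by at most $r^{-1/2}$. Exchanging each sample with an independent copy shows that $\mathbb E[F(\hat x)/n-R(\hat x)]\le r^{-1/2}$. Comparison with $x^*$ gives $\mathbb ER(\hat x)\le F^*/n+r^{-1/2}$. Hence $e^*(r)\le2/\sqrt r$, and Theorem 2 is proved. ∎

## V. CONCLUSION

We determined how the accuracy of a convex reformulation over an unbalanced digraph depends on its number of auxiliary variables. Private exponential coefficients give an epigraph form whose size is independent of the network and whose failure probability is of order $1/\log r$. Until $r$ is proportional to $n$, identifiers, shared randomness and private objectives can improve this only by a constant factor. In particular, the linear size of the exact form in [1] is necessary.

The lower bounds concern a single convex problem that is fixed in advance and uses the costs through their values. They do not apply to protocols that use out-degrees or change the reformulation over time. We have also not determined the optimal dependence of the constants on $\rho$ and $\kappa$, or the convergence rate of the resulting algorithm.
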